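\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\inp}[1]{\langle#1\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\res}{res}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Three-Halves Law for Spurious Minimizers of the Smoothed Natural Residual in Random Min-Max Problems over Box Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A first-order stationary point of a min-max problem over a box can be sought by minimizing the squared norm of a smoothed natural residual. The residual vanishes at a local minimizer if the Jacobian is nonsingular there. We determine how large it can be otherwise, for a Gaussian random objective in $d$ variables. Consider the local minimizers at which at most $K$ components lie in the smoothing band, and at which the Hessian of the objective in the free variables has linearly many eigenvalues of each sign. With high probability and for all small smoothing parameters, their largest residual is of exact order $(K/d+\sqrt{(\log d)/d})^{3/2}$ times the typical gradient norm, for all $K$ up to a constant fraction of $d$. Thus nonsingularity fails at superexponentially many local minimizers, yet those with $K=o(d)$ are all approximate solutions, while the kinks of the projection create minimizers with a residual of constant relative size. The upper bound also holds for random polynomial objectives, with no condition on the Hessian.
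\end{abstract}

\section{Introduction}

Generative adversarial networks \cite{GAN} and adversarial training \cite{Madry} lead to min-max problems whose objective is neither convex in the first variable nor concave in the second. With box constraints, such a problem reads
\begin{equation}\label{minmax}
\min_{x\in[-1,1]^n}\ \max_{y\in[-1,1]^m} f(x,y).
\end{equation}
Let $d=n+m$, $z=(x,y)$, $Z=[-1,1]^d$, $\Sigma=\mathrm{diag}(I_n,-I_m)$ and $H=\Sigma\nabla f$. The first-order stationary points of \eqref{minmax} are the zeros of the natural residual
\[
F_0(z):=z-\mathrm{Proj}_Z(z-H(z)),
\]
and $z$ is an $\epsilon$-first-order stationary point if $\norm{F_0(z)}\le\epsilon$.

In the worst case, finding such a point is PPAD-hard \cite{BC} and takes exponentially many queries \cite{BCCH}. Convergence results therefore rest on regularity assumptions (see, e.g., \cite{DYZ,FP}). Qiu, Jiang and Chen \cite{QJC} replace $F_0$ by a smoothing approximation $F_\mu$ and apply a quasi-Newton subspace trust region (QNSTR) algorithm to
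\begin{equation}\label{ls}
\min_{z\in\R^d}\ r_\mu(z):=\tfrac12\norm{F_\mu(z)}^2 .
\end{equation}
They prove that the gradient of $r_\mu$ tends to zero along the iterates. A limit point is a zero of $F_\mu$ provided that the Jacobian of $F_\mu$ is nonsingular there.

We ask what remains when this assumption is dropped. \emph{For a typical nonconvex-nonconcave objective, how large can the residual be at a local minimizer of \eqref{ls}, and how much of it is due to the box?} We call a local minimizer \emph{spurious} if its residual is nonzero.

Without constraints, $r_\mu$ becomes $\frac12\norm{\nabla f}^2$. Its spurious stationary points have been observed numerically for molecular potentials \cite{DW} and neural networks \cite{Frye}. Stationary points of smooth random least squares problems have been counted by methods of statistical physics \cite{KD}. The rigorous work closest to ours is that of Montanari and Subag \cite{MS}. They solve $d-C\sqrt{d\log d}$ independent random polynomial equations on a sphere in $\R^d$ by following directions of negative curvature of the squared residual. We borrow their observation that about $\sqrt{d\log d}$ spare directions suffice to make negative curvature available at every point. The system $F_\mu=0$, however, is square, its equations come from one function $f$, and it has kinks in the limit $\mu\downarrow0$. Spurious minimizers then exist, and the issue is their size.

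Our contributions are the following. Let $\sigma$ be the typical norm of $\nabla f$, and set
\begin{equation}\label{law}
\Lambda(K):=\bigg(\frac Kd+\sqrt{\frac{\log d}{d}}\bigg)^{3/2}.
\end{equation}
(i) For the Gaussian field with squared exponential covariance, every balanced local minimizer (Definition \ref{def:bal}) with at most $K$ components in the smoothing band has residual at most $C\sigma\Lambda(K)$. For random polynomials, it suffices that a fixed fraction of the components be free. (ii) For the Gaussian field the bound is attained, including the logarithm, by at least $d^{d/10}$ local minimizers for every $K$. (iii) For this field the balance condition cannot be removed. These statements hold with high probability for a single draw of $f$, and for every splitting $d=n+m$.

Section \ref{sec2} contains the optimality conditions of \eqref{ls} and the random model. The upper bounds are proved in Section \ref{sec3}. Section \ref{sec4} gives the matching lower bound, and Section \ref{sec5} concludes. Two longer proofs are deferred to the appendices.

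\textbf{Notations.} $\norm{\cdot}$ is the Euclidean norm of a vector or the operator norm of a matrix or tensor, and $\norm{\cdot}_F$ is the Frobenius norm. For a symmetric $3$-tensor $T$, $T[v]$ is the matrix $T[v,\cdot,\cdot]$. $\R^\alpha$ is the space of vectors supported on an index set $\alpha$. A GOE matrix is symmetric, with independent $N(0,1)$ entries above the diagonal and $N(0,2)$ entries on it. The semicircle law on $[-2,2]$ is $\varrho$. The positive constants $c,C$ may change from line to line and do not depend on $d,K,\sigma,\mu$. The dimension $d$ is always sufficiently large.

\section{Optimality conditions and the random model}\label{sec2}

\subsection{Smoothing approximation}

Let $q(z)=z-H(z)$ and $p_0(s)=\mathrm{mid}(-1,1,s)$. For $0<\mu<2$, the smoothing approximation in \cite{QJC} can be written as
\[
F_\mu(z)=z-p_\mu(q(z)),\qquad p_\mu(s)=\frac1\mu\int_{-\mu/2}^{\mu/2}p_0(s+s')\,\mathrm ds',
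\]
where $p_\mu$ acts componentwise. The sets of \emph{free} components and of components in the \emph{smoothing band} are
\[
\alpha(z)=\{i:\ |q_i(z)|<1-\mu/2\},\qquad \beta(z)=\{i:\ 1-\mu/2\le|q_i(z)|\le1+\mu/2\}.
\]
The vectors $F_\mu(z)$ and $F_0(z)$ differ only on $\beta(z)$, by at most $\mu/8$ in each component. Since $z-F_\mu(z)\in Z$, every point with residual at most one lies in $Z_2:=[-2,2]^d$.

\begin{definition}[balanced points]\label{def:bal}
Fix $\theta\in(0,1/5]$. A point $z$ is \emph{balanced} if the principal submatrix of $\nabla^2f(z)$ indexed by $\alpha(z)$ has at least $\theta d$ positive and at least $\theta d$ negative eigenvalues. We write $\res_\mu(K)$ for the supremum of $\norm{F_\mu(z)}$ over all balanced local minimizers $z\in Z_2$ of \eqref{ls} with $|\beta(z)|\le K$.
\end{definition}

\begin{remark}
The second-order sufficient condition for an interior local minimax point \cite{JNJ} asks that $\nabla^2_{yy}f$ be negative definite and that its Schur complement be positive definite. Then $\nabla^2f$ has $n$ positive and $m$ negative eigenvalues. Such points are balanced for small $\mu$ if $\min(n,m)\ge\theta d$.
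\end{remark}

\begin{lemma}\label{lem:opt}
Let $f\in C^3$, and let $z$ be a local minimizer of \eqref{ls}. Put $\alpha=\alpha(z)$, $\beta=\beta(z)$, $D=\mathrm{diag}(p_\mu'(q_i(z)))$ and $w=\Sigma DF_\mu(z)$. Then, at $z$,
\begin{enumerate}
\item[(i)] $\norm{F_\mu}\le(1+\norm{\nabla^2f})\norm w$;
\item[(ii)] $\inp{\nabla f,w}\ge-\frac\mu2\sqrt{|\beta|}\,\norm w$;
\item[(iii)] $\norm{(\nabla^2f)_{\alpha\alpha}u}^2+\nabla^3f[w,u,u]\ge0$ for all $u\in\R^\alpha$ with $(\nabla^2f\,u)_\beta=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $F=F_\mu$. Its Jacobian is $I-D+D\Sigma\nabla^2f$, so $\nabla r_\mu=0$ reads $(I-D)F=-\nabla^2f\,w$. This gives (i).

The difference $F_i-H_i=q_i-p_\mu(q_i)$ vanishes on $\alpha$ and has modulus at most $\mu/2$ on $\beta$, while $D_{ii}=0$ elsewhere. Hence $\inp{\nabla f,w}=\sum_iD_{ii}F_iH_i\ge-\frac\mu2\sum_{i\in\beta}|w_i|$, which gives (ii).

For (iii), move along $z+su$ with $s$ small. On $\alpha$ we have $F_i=H_i$. For $i\in\beta$, $z_i$ is constant and $q_i$ changes by $-\frac{s^2}2\nabla^2H_i[u,u]+o(s^2)$, so $F_i$ changes by $\frac{s^2}2D_{ii}\nabla^2H_i[u,u]+o(s^2)$. The other components of $F$ are constant. The expression in (iii) is therefore the coefficient of $s^2/2$ in $r_\mu(z+su)$.
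\end{proof}

\subsection{Gaussian objectives}

Let $\varphi$ be the centered Gaussian field on $\R^d$ with covariance $e^{-\norm{z-z'}^2/2}$. It is the central limit of sample averages of random Fourier features with frequency $\omega\sim N(0,I)$. Except in Subsection \ref{sec:poly}, we take
\begin{equation}\label{model}
f=\tau\varphi,\qquad \tau=\sigma/\sqrt d,\qquad 0<\sigma\le1/\log d .
\end{equation}
Then $\E\norm{\nabla f(z)}^2=\sigma^2$. Scaling $f$ does not change the stationary points of \eqref{minmax}. The bound on $\sigma$ makes the Lipschitz constant of $H$ smaller than one, which suits the unit step in $F_0$.

At a point $z$, let $a,g,A,T$ be the value and the first three derivatives of $\varphi$. Define $W$ and $S$ by
\begin{equation}\label{jet}
A=W-aI,\qquad T[v]=S[v]-\inp{g,v}I-gv^\top-vg^\top .
\end{equation}
The description of $A$ as a shifted GOE matrix is classical \cite{Fyo}.

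\begin{lemma}\label{lem:field}
\begin{enumerate}
\item[(i)] At a fixed point, $a,g,W,S$ are independent, $a$ and $g$ are standard Gaussian, and $W$ is a GOE matrix. For a unit vector $e$, $S[e]$ has the law of $G+e\zeta^\top+\zeta e^\top$, where $G$ is a GOE matrix and $\zeta\sim N(0,I)$ is independent of $G$.
\item[(ii)] For $1\le l\le d$ and $s\ge C\sqrt{d\log d}$, we have $\PP\big(\sup_{Z_2}\norm{\nabla^l\varphi}>s\sqrt{2^l\,l!}\big)\le e^{-s^2/8}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The field $h\mapsto e^{\norm h^2/2}\varphi(z+h)$ has covariance $e^{\inp{h,h'}}$. So it has the law of $\sum_\nu a_\nu h^\nu/\sqrt{\nu!}$, with independent standard Gaussian $a_\nu$ indexed by multi-indices. Its derivatives at $0$ are $a,g,W,S$. This gives (i) when $e$ is a coordinate vector, and rotation invariance gives the general case.

For (ii), consider the Gaussian process $\nabla^l\varphi(z)[u,\dots,u]$ with $z\in Z_2$ and $\norm u\le1$. It has the same $L^2$ geometry as the family $(\mathrm i\inp{\omega,u})^le^{\mathrm i\inp{\omega,z}}$. After division by $\sqrt{2^l\,l!}$, its variance is at most one, and by H\"older's inequality it is $Cl$-Lipschitz from $(z,u)$ to $L^2$. Dudley's inequality bounds the expected supremum of its modulus by $C\sqrt{d\log d}$. Gaussian concentration completes the proof.
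\end{proof}

\begin{lemma}\label{lem:goe}
Let $W$ be a $k\times k$ GOE matrix, and let $N(\mathcal I)$ count the eigenvalues of $W/\sqrt k$ in an interval $\mathcal I$. For each $\epsilon\in(0,1)$ there are $c,C$ such that the following hold for large $k$.
\begin{enumerate}
\item[(i)] $\PP(|N(\mathcal I)-k\varrho(\mathcal I)|>\epsilon k)\le e^{-ck^2}$ for every $\mathcal I$.
\item[(ii)] If $C\sqrt{k\log k}\le j\le k$, then with probability at least $1-e^{-j^2/4}$, every $\mathcal I\subseteq[-2+\epsilon,2-\epsilon]$ of length $Cj/k$ has $N(\mathcal I)\ge j$.
\item[(iii)] $\E N(\mathcal I)\le Ck|\mathcal I|$ for every $\mathcal I$, with an absolute constant $C$.
\end{enumerate}
\end{lemma}

Part (iii) is contained in \cite[Theorem 1]{APSSS}. Parts (i) and (ii) follow from the logarithmic energy method of \cite{BG,MM}; see Appendix \ref{appA}.

\section{Upper bounds on the residual}\label{sec3}

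\subsection{The Gaussian field}

\begin{theorem}\label{th:upper}
Let $f$ be given by \eqref{model}. There are $\kappa,C>0$, depending only on $\theta$, such that with probability at least $1-2d^{-d}$,
\[
\res_\mu(K)\le C\sigma\Lambda(K)\qquad\text{for all }0\le K\le\kappa d\text{ and }0<\mu\le\tau .
\]
\end{theorem}

The exponent comes from comparing the two terms in Lemma \ref{lem:opt}(iii). On the $j$ directions where the Hessian is smallest, its square has size $j^2/d$, whereas the third derivative has negative eigenvalues of size $\sqrt j$. Each component in the smoothing band blocks one direction.

\begin{lemma}\label{lem:point}
Fix a point $z$, a unit vector $e$, a set $\alpha$ of size $k\ge2\theta d$, and an integer $j$ with $C\sqrt{d\log d}\le j\le cd$. With probability at least $1-e^{-cj^2}$, the following implication holds. If $A_{\alpha\alpha}$ has at least $\theta d$ eigenvalues in each of $[-1,\infty)$ and $(-\infty,1]$, then there is a $j$-dimensional subspace $U\subseteq\R^\alpha$ whose unit vectors satisfy
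\[
\norm{A_{\alpha\alpha}u}\le Cj/\sqrt d,\qquad S[e,u,u]\le-\sqrt j .
\]
\end{lemma}

\begin{proof}
Choose $\epsilon$ with $\varrho([2-3\epsilon,2])\le\theta/4$. By Lemma \ref{lem:goe}(i), except with probability $2e^{-cd^2}$, the matrix $W_{\alpha\alpha}/\sqrt k$ has fewer than $\theta d$ eigenvalues on each side of $(-2+3\epsilon,2-3\epsilon)$. The hypothesis then forces $|a|\le(2-2\epsilon)\sqrt k$. By Lemma \ref{lem:goe}(ii), except with probability $e^{-j^2}$, it follows that $A_{\alpha\alpha}$ has $10j+1$ eigenvalues of modulus at most $Cj/\sqrt d$.

In the span of the corresponding eigenvectors, choose a subspace of dimension $10j$ orthogonal to $e$, as a function of $(a,W)$. By Lemma \ref{lem:field}(i), the compression of $S[e]$ to it is conditionally a GOE matrix. Since $\varrho([-2,-1])>1/10$, Lemma \ref{lem:goe}(i) shows that it has $j$ eigenvalues below $-\sqrt j$, except with probability $e^{-cj^2}$. Their eigenvectors span $U$.
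\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
By Lemma \ref{lem:field}(ii), with probability at least $1-d^{-d}$, the first four derivatives of $\varphi$ are bounded by $C\sqrt{d\log d}$ on $Z_2$. In particular $\norm{\nabla^2f}\le1$ there.

Take $d^{-2}$-nets of $Z_2$ and of the unit sphere, each of size at most $d^{Cd}$. For a large constant $C_1$, a union bound shows that with probability at least $1-d^{-d}$, the implication in Lemma \ref{lem:point} holds for all pairs of net points, all $\alpha$, and all $j\in[C_1\sqrt{d\log d},cd]$. We work on these two events, which do not involve $\mu$.

Let $z\in Z_2$ be a balanced local minimizer with $|\beta(z)|\le K$, and let $\alpha,\beta,w$ be as in Lemma \ref{lem:opt}. By part (i) of that lemma, $\norm{F_\mu(z)}\le2\norm w$, so we may assume $w\ne0$. Put $e=w/\norm w$ and $j=K+2+\lceil C_1\sqrt{d\log d}\rceil$. This $j$ is in the allowed range if $\kappa$ is small.

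Passing from $(z,e)$ to the nearest pair of net points changes $A$ and $S[e]$ by at most one in norm. Since $z$ is balanced, Lemma \ref{lem:point} supplies a subspace $U$ at that pair. As $\dim U>K+1$, there is a unit vector $u\in U$ with $(A(z)u)_\beta=0$ and $u\perp e$. By \eqref{jet}, Lemma \ref{lem:opt}(ii) and $\mu\le\tau$, we have at $z$
\[
T[e,u,u]=S[e,u,u]-\inp{g,e}\le-\sqrt j+1+\tfrac12\sqrt K\le-\tfrac13\sqrt j .
\]
Lemma \ref{lem:opt}(iii) now gives $\frac13\tau\sqrt j\norm w\le C\tau^2j^2/d$. Thus $\norm w\le C\sigma(j/d)^{3/2}\le C\sigma\Lambda(K)$.
\end{proof}

\subsection{Random polynomials}\label{sec:poly}

The balance condition was needed to control the shift $a$ in \eqref{jet}. Random polynomials have no such shift. Fix $\gamma_1,\dots,\gamma_{\bar l}$ with $\gamma_2\gamma_3\ne0$, let $G_l$ be independent $l$-tensors with independent standard Gaussian entries, and set
\begin{equation}\label{poly}
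f(z)=\sigma\psi(z/\sqrt d),\qquad \psi(s)=\sum_{l=1}^{\bar l}\gamma_l\inp{G_l,s^{\otimes l}},\qquad 0<\sigma\le1 .
\end{equation}
Again $\norm{\nabla f}$ is of order $\sigma$ at a typical point of $Z$.

\begin{theorem}\label{th:poly}
Let $f$ be given by \eqref{poly}. There are $\kappa,C>0$, depending only on $\theta$ and $(\gamma_l)$, such that the following holds with probability at least $1-2e^{-d}$. For all $\mu\in(0,2)$ and $K\le\kappa d$, every local minimizer $z\in Z_2$ of \eqref{ls} with $|\alpha(z)|\ge\theta d$ and $|\beta(z)|\le K$ satisfies $\norm{F_\mu(z)}\le C\sigma\Lambda(K)$.
\end{theorem}

\begin{proof}
We first replace Lemma \ref{lem:point}. Fix $e,\alpha,j$ and $s=\rho e_0$, where $\norm{e_0}=1$ and $0\le\rho\le2$. The homogeneous parts of $\psi(\rho e_0+h)$ in $h\in e_0^\perp$ are independent as processes in $(\rho,h)$. On $e_0^\perp$, the Hessian is
\[
B(\rho)=\sum_{l\ge2}\gamma_l\sqrt{l(l-1)}\,\rho^{l-2}W_l
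\]
with independent GOE matrices $W_l$. The third derivative on $e_0^\perp$ is distributed as a multiple of the tensor $S$ of Lemma \ref{lem:field}, with a factor at least $\sqrt6|\gamma_3|$.

The coefficients of $W_2,W_3$ in $B(\rho)$ and $B'(\rho)$ have determinant $\sqrt{12}\gamma_2\gamma_3\neq0$. Hence $B'(\rho)$ is a bounded multiple of $B(\rho)$ plus an independent GOE matrix times a factor bounded away from zero. Splitting $e$ along $e_0$ and $e_0^\perp$, we obtain on $\{e,e_0\}^\perp$
\[
\nabla^3\psi(s)[e]=b_1\nabla^2\psi(s)+b_2G,\qquad |b_1|\le C,\quad b_2\ge c,
\]
where $G$ is a GOE matrix independent of the whole Hessian $\nabla^2\psi(s)$.

The compression of this Hessian to $\R^\alpha\cap e_0^\perp$ is a bounded multiple of a GOE matrix. By Lemma \ref{lem:goe}(ii) and interlacing, $(\nabla^2\psi)_{\alpha\alpha}$ has $10j+2$ eigenvalues of modulus at most $Cj/\sqrt d$, except with probability $e^{-j^2}$. Proceed as in Lemma \ref{lem:point}, with a subspace orthogonal to both $e$ and $e_0$. With probability at least $1-e^{-cj^2}$ we get a $j$-dimensional $U\subseteq\R^\alpha$ whose unit vectors satisfy
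\[
\norm{(\nabla^2\psi)_{\alpha\alpha}u}\le Cj/\sqrt d,\qquad \nabla^3\psi[e,u,u]\le Cj/\sqrt d-b_2\sqrt j\le-c\sqrt j,
\]
provided $j/d$ is below a small constant.

With probability at least $1-e^{-d}$, all $\norm{G_l}$ are at most $C\sqrt d$, by a net argument. The first four derivatives of $\psi$ are then at most $C\sqrt d$ on the ball of radius two. The union bound and the choice of $j$ and $u$ in the proof of Theorem \ref{th:upper} apply unchanged. Lemma \ref{lem:opt}(iii) gives $c\sigma d^{-3/2}\sqrt j\norm w\le C\sigma^2j^2/d^3$, and Lemma \ref{lem:opt}(i) finishes the proof.
\end{proof}

\section{Spurious minimizers and sharpness}\label{sec4}

\begin{theorem}\label{th:lower}
Let $f$ be given by \eqref{model}. There is an absolute constant $c>0$ such that, with probability at least $1-d^{-7}$, there is a $\mu_0>0$ for which the following hold for all $\mu\in(0,\mu_0]$.
\begin{enumerate}
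\item[(i)] For every integer $0\le K\le d/2$, problem \eqref{ls} has at least $d^{d/10}$ balanced local minimizers $z\in Z_2$ with $|\beta(z)|\le K$ and $\norm{F_\mu(z)}\ge c\sigma\Lambda(K)$.
\item[(ii)] Problem \eqref{ls} has at least $d^{d/10}$ local minimizers $z\in Z$ at which all components are free and $\norm{F_\mu(z)}\ge c\sigma$.
\end{enumerate}
\end{theorem}

We prove this in Appendix \ref{appB}. Part (ii) shows that Theorem \ref{th:upper} fails without the balance condition. Part (i) and Theorem \ref{th:upper} give the law in the title: with probability tending to one, for all sufficiently small $\mu$,
\[
c\,\sigma\Lambda(K)\ \le\ \res_\mu(K)\ \le\ C\,\sigma\Lambda(K),\qquad 0\le K\le\kappa d .
\]

\begin{remark}
The Jacobian of $F_\mu$ is singular at every point of Theorem \ref{th:lower}, since its transpose annihilates the nonzero residual. Theorem \ref{th:upper} is what replaces nonsingularity. Suppose that $\mu\le\sigma/d$, and that the QNSTR algorithm, or any other method, converges to a balanced local minimizer $z\in Z_2$ with $K\le\kappa d$ components in the smoothing band. Then
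\[
\norm{F_0(z)}\le\norm{F_\mu(z)}+\mu\sqrt K/8\le C\sigma\Lambda(K).
\]
For $K\le\sqrt{d\log d}$, the point $z$ is thus an $\epsilon$-first-order stationary point with $\epsilon=C\sigma((\log d)/d)^{3/4}$, and the box has no effect on the order of the worst residual. For larger $K$ the box determines it. When $K$ is proportional to $d$, the worst residual is a constant fraction of $\sigma$, and letting $\mu\downarrow0$ does not reduce it.
\end{remark}

\section{Conclusion}\label{sec5}

We have found the exact order of the largest residual at balanced local minimizers of the smoothing least squares problem for a Gaussian min-max problem over a box. It is governed by the number of components at the kinks of the projection, through a power $3/2$. For random polynomials we proved the upper bound only. The results describe the function $r_\mu$. They do not say which stationary point a given algorithm reaches, and they make no claim about the objectives of trained neural networks.

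\appendix

\section{Proof of Lemma \ref{lem:goe}(i) and (ii)}\label{appA}

The eigenvalues $x_i$ of $W/\sqrt k$ have joint density $\mathcal Z_k^{-1}\prod_{i<i'}|x_i-x_{i'}|\,e^{-k\sum_ix_i^2/4}$. Mehta's integral and Stirling's formula give $\log\mathcal Z_k=-\frac38k^2+O(k\log k)$. Let
\[
\mathcal E(\nu)=\int\frac{x^2}2\,\mathrm d\nu(x)-\iint\log|x-x'|\,\mathrm d\nu(x)\,\mathrm d\nu(x').
\]
The law $\varrho$ minimizes $\mathcal E$, with value $3/4$. Its optimality conditions and the Fourier representation of the logarithmic energy give (see \cite[Section 2.6]{AGZ})
\[
\mathcal E(\nu)-\frac34\ \ge\ \mathcal D(\nu)^2:=\int_0^\infty|\hat\nu(\xi)-\hat\varrho(\xi)|^2\,\frac{\mathrm d\xi}\xi .
\]

Order the $x_i$ increasingly. Let $\nu$ be the average of the uniform laws on the intervals $x_i+ik^{-4}+[0,k^{-6}]$. Each point moves by at most $k^{-2}$, and the distances between different points do not decrease. The $k$ diagonal terms of $k^2\mathcal E(\nu)$ contribute $O(k\log k)$. So on $[-k,k]^k$ the density is at most $\exp(-\frac12k^2\mathcal D(\nu)^2+Ck\log k)$. The complement of this cube has probability at most $e^{-k^2}$. Integration yields
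\[
\PP(k\mathcal D(\nu)>s)\le\exp(-s^2/2+Ck\log k),\qquad 0<s\le k .
\]
If $k\mathcal D(\nu)\le s$, the Plancherel identity and the Cauchy--Schwarz inequality show that every compactly supported Lipschitz function $\phi$ satisfies
\[
\Big|\sum_i\phi(x_i)-k\int\phi\,\mathrm d\varrho\Big|\le s\big(\norm\phi_{L^2}\norm{\phi'}_{L^2}\big)^{1/2}+\norm{\phi'}_\infty/k .
\]

For (i), take $s=ck$ and apply this to trapezoids lying below the indicators of $\mathcal I$ and of the components of its complement. For (ii), take $s=j$ and let $\phi$ be the tent of height one over $\mathcal I$. Then $\norm\phi_{L^2}\norm{\phi'}_{L^2}\le2$ and $\int\phi\,\mathrm d\varrho\ge c|\mathcal I|$. Hence $N(\mathcal I)\ge ck|\mathcal I|-2j-2/(k|\mathcal I|)\ge j$ if $|\mathcal I|=Cj/k$ with $C$ large.\qed

\section{Proof of Theorem \ref{th:lower}}\label{appB}

We describe strict local minimizers of $r_0=\frac12\norm{F_0}^2$ by a square system of equations. A thickened Kac--Rice computation and B\'ezout's theorem bound from below the probability that a given ball contains a solution. We then use many distant balls.

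Two small absolute constants, first $c_0$ and then $\epsilon$, are fixed in Lemma \ref{lem:vol}. We treat three cases together:
\[
\text{(A) } K=0,\ j=\epsilon\sqrt{d\log d};\qquad
\text{(B) } \sqrt{d\log d}\le K\le d/2,\ j=\epsilon K;\qquad
\text{(C) } K=0,\ j=d .
\]
Case (A) gives part (i) for all $K<\sqrt{d\log d}$, case (B) gives the rest of (i), and case (C) gives (ii). Let $\beta=\{1,\dots,K\}$, let $\alpha$ be its complement, and put
\[
k=d-K,\qquad \eta=j/\sqrt d,\qquad t=c_0j^{3/2}/d,\qquad L=\lceil\log^2d\rceil,\qquad \delta=e^{-L/2}.
\]
Then $1\le\eta\le\sqrt d$, $\ c_0d^{-1/4}\le t\le c_0\eta$, and $\delta$ is eventually smaller than every negative power of $d$.

For $(z,v)\in\R^{2d}$, with $g,A,T$ evaluated at $z$, define $R=I-\tau\Sigma A=\nabla q(z)$ and
\[
\Phi(z,v)=\big(g-Rv,\ (Av)_\alpha,\ (z-\tau\Sigma g)_\beta+\mathbf 1\big),\qquad
Q=\big[R^{-\top}(A^2+T[v])R^{-1}\big]_{\alpha\alpha}.
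\]
We use the identities $R^\top A=AR$ and $R^\top\Sigma=\Sigma R$.

\begin{lemma}\label{lem:system}
Suppose that $\tau\norm A\le1/2$.
\begin{enumerate}
\item[(i)] $|\det\nabla\Phi|=(\det R)^2|\det Q|$. Moreover, $\norm{(\nabla\Phi)^{-1}}$ is bounded by a fixed polynomial in $\norm A$, $\norm{T[v]}$ and $\norm{Q^{-1}}$.
\item[(ii)] If $\Phi(z,v)=0$, $Q\succ0$, $\norm{q_\alpha(z)}_\infty<1$ and $(\Sigma v)_\beta<0<(Av)_\beta$, then $z$ is a strict local minimizer of $r_0$, and $\norm{F_0(z)}\ge\tau\norm v/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let dots denote first variations. We have $\dot q=R\dot z$, $\dot\Phi_1=(A+\tau\Sigma T[v])\dot z-R\dot v$ and $\dot\Phi_3=\dot q_\beta$. Eliminating $\dot v$ from $\dot\Phi_2=(T[v]\dot z+A\dot v)_\alpha$ gives
\[
\dot\Phi_2=\big[R^{-\top}(A^2+T[v])R^{-1}\dot q-AR^{-1}\dot\Phi_1\big]_\alpha .
\]
So $\nabla\Phi$ is the composition of the block triangular maps $(\dot z,\dot v)\mapsto(\dot q,\dot\Phi_1)$ and $(\dot q,\dot\Phi_1)\mapsto\dot\Phi$. Their diagonal blocks are $R,-R$ and $I,I,Q$.

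(ii) Use $q$ as a local coordinate, and let $h(q)=H(z(q))=z(q)-q$. Near the point,
\[
r_0=\tfrac12\norm h^2+\sum_{i\in\beta}\big(h_is_i+\tfrac12s_i^2\big),\qquad s_i=\min(q_i+1,0).
\]
At the point, $F_0=h=\tau\Sigma Rv=\tau\Sigma v-\tau^2Av$, which gives the bound on $\norm{F_0}$. Also $\nabla h=\tau\Sigma AR^{-1}$ and $\nabla^2h[\dot q,\dot q]=\tau R^{-1}\Sigma T[\dot z]\dot z$. Thus $\frac12\norm h^2$ has gradient $\tau^2Av$, which vanishes on $\alpha$, and its Hessian in $q_\alpha$ is $\tau^2Q$.

For $i\in\beta$, raising $q_i$ increases $r_0$ at the rate $\tau^2(Av)_i>0$. Lowering $q_i$ increases it at the rate $-\tau^2(Av)_i-h_i=-\tau(\Sigma v)_i>0$. Hence $r_0$ grows at least linearly in $q_\beta$ and quadratically in $q_\alpha$, the mixed terms being dominated by the linear growth.
\end{proof}

The quantities $\Phi$ and $Q$ make sense for arbitrary data $(z,v,g,A,T)$ with $A$ and $T$ symmetric. Call such data \emph{admissible} if, for a large absolute constant $C_2$,
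\begin{enumerate}
\item[(G1)] $\norm\Phi_\infty\le\delta$;
\item[(G2)] $t\le\norm v\le2t$, and $(\Sigma v)_i\le-d^{-2}$ and $(Av)_i\ge d^{-2}$ for $i\in\beta$;
\item[(G3)] $\norm A\le10\sqrt d$, and in cases (A) and (B), $A_{\alpha\alpha}$ has at least $d/5$ eigenvalues above $1$ and at least $d/5$ below $-1$;
\item[(G4)] $Q\succeq I/4$ and $\det Q\ge e^{-C_2d}d^k$.
\end{enumerate}
Note that (G3) implies $\tau\norm A\le1/4$. A \emph{center} is a point $\bar z$ with $\bar z_\beta=-\mathbf 1$ and $\norm{\bar z_\alpha}_\infty\le1/2$. Let $\mathcal G_{\bar z}$ be the set of $(z,v)$ with $\norm{z-\bar z}\le1/4$ that are admissible together with the derivatives of $\varphi$ at $z$.

\begin{lemma}\label{lem:vol}
For suitable $c_0,\epsilon,C_2$, we have $\E\vol\mathcal G_{\bar z}\ge e^{-Cd}d^{-d/20}\,\delta^{2d}d^{-k}$.
\end{lemma}

\begin{proof}
In cases (A) and (C), let $\mathcal V=\{v:t\le\norm v\le2t\}$. In case (B), let
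\[
\mathcal V=\big\{v:\ \norm{v_\alpha}\le t,\ \ t/\sqrt K\le-(\Sigma v)_i\le3t/(2\sqrt K)\ \text{ for }i\in\beta\big\}.
\]
In all cases $\vol\mathcal V\ge(t/(2\sqrt d))^d$. Fix $v\in\mathcal V$ and a point $z$. Put $e=v/\norm v$, $\Pi=I-ee^\top$, $b=Ae$ and $W_0=\Pi W\Pi$. Then $W_0$ is a GOE matrix on $e^\perp$, and $(a,b)$, $W_0$, $g$, $S$ are independent. We constrain them in this order. Let $a_0=-5\sqrt d$ in case (C) and $a_0=0$ otherwise, and set
\[
A_0=W_0-a_0\Pi,\qquad P_0=A_0^2+\eta^2I,\qquad P=A^2+\eta^2I .
\]

\emph{Step 1: the pair $(a,b)$.} Require $|a-a_0|\le1/d$ and $\norm{b_\alpha}_\infty\le\delta/(2t)$. In case (B), also require $b_\beta\in[\gamma,2\gamma]^K$, where $\gamma=\eta/(100\sqrt K)$. The density of $(a,b)$ on this set is at least $e^{-Cd}$. Since $(K/d)^K\ge e^{-d}$, we have $\gamma^K\ge e^{-Cd}$. So the probability is at least $e^{-Cd}(\delta/t)^k$.

These requirements give (G2) and the second block of (G1). From $A=W_0-a\Pi+be^\top+eb^\top-\inp{b,e}ee^\top$ we also get $\norm{A-A_0}\le\eta/10$. Hence $\frac12P_0\preceq P\preceq2P_0$.

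\emph{Step 2: the matrix $W_0$.} We claim that with probability at least $1/2$:
\begin{enumerate}
\item[(a)] $\norm{W_0}\le3\sqrt d$, and $(W_0)_{\alpha\alpha}$ has at least $d/5$ eigenvalues on each side of $[-\sqrt d/10,\sqrt d/10]$;
\item[(b)] $\tr P_0^{-1}\le Cd/j$ and $\det P_0\ge e^{-Cd}d^d$, with $C$ independent of $c_0$ and $\epsilon$;
\item[(c)] in case (B), $\norm{W_0u}\ge2\eta\norm u$ for all $u\in\R^\alpha$.
\end{enumerate}
Property (a) holds with probability $1-o(1)$ by the usual norm bound and Lemma \ref{lem:goe}(i), since $k\ge d/2$ and $W-W_0$ has rank at most two. With Step 1 it gives (G3).

Property (b) is trivial in case (C), where $\eta^2=d$. In the other cases, Lemma \ref{lem:goe}(iii) shows that the eigenvalues $\lambda_i$ of $W_0$ on $e^\perp$ satisfy
\[
\E\sum_i(\lambda_i^2+\eta^2)^{-1}\le C\sqrt d/\eta=Cd/j,\qquad \E\sum_i\max\{\log(d/\lambda_i^2),0\}\le Cd .
\]
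The remaining eigenvalue of $P_0$ is $\eta^2\ge1$. Markov's inequality gives (b) with probability at least $3/4$.

For (c), let $u\in\R^\alpha$. Since $\norm{e_\alpha}^2\le1/2$, we have $\norm{\Pi u}\ge\norm u/2$. Moreover, $\Pi u$ is orthogonal to $\R^\beta\cap e^\perp$. So it suffices that a fixed subspace of $e^\perp$ of codimension $K-1$ miss the set of unit vectors $u'$ with $\norm{W_0u'}\le4\eta$. By rotation invariance, we may take this subspace uniformly random and independent of $W_0$. The set lies in the ellipsoid $u'^\top P_0u'\le17\eta^2$. Under (b), its Gaussian width is therefore at most $(17\eta^2\tr P_0^{-1})^{1/2}\le C\sqrt{\epsilon K}$. Gordon's escape theorem \cite[Section 9.4]{Ver} states that a random subspace of codimension $l$ misses a subset of the sphere of width at most $c\sqrt l$ with probability at least $1-2e^{-cl}$. This proves the claim if $\epsilon$ is small.

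\emph{Step 3: the gradient.} Require $\norm{g-Rv}_\infty\le\delta$, which is the first block of (G1). This implies $\norm g\le3t\le\sqrt d$, so the conditional probability is at least $e^{-Cd}\delta^d$.

\emph{Step 4: the third derivative.} In case (B), let $Y=0$. Otherwise let $Y$ be $\eta^2$ times the spectral projector of $A$ for $[-\eta,\eta]$. Require
\begin{equation}\label{third}
\norm{P^{-1/2}(S[v]-Y)P^{-1/2}}\le1/100 .
\end{equation}
Chevet's inequality \cite[Section 8.7]{Ver} gives $\E\norm{MGM}\le C\norm M\norm M_F$ for a symmetric $M$ and a GOE matrix $G$. The same bound is immediate for $Me\zeta^\top M$. By Lemma \ref{lem:field}(i) and (b), conditionally on Steps 1--3,
\[
\E\norm{P^{-1/2}S[v]P^{-1/2}}\le Ct\eta^{-1}\sqrt{d/j}=Cc_0 .
\]
Fix $c_0$ so small that $Cc_0\le1/200$ and $18c_0^2\le1/100$. Then \eqref{third} with $Y$ replaced by $0$ has probability at least $1/2$.

That event is symmetric in $(G,\zeta)$, and \eqref{third} is its translate by $Y/\norm v$ in $G$. By the Gaussian change of measure formula and symmetry, translation multiplies its probability by at least
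\[
\exp\big(-\norm Y_F^2/(4t^2)\big)=\exp\big(-j\,\mathrm{rank}(Y)/(4c_0^2)\big).
\]
In case (A), $\mathrm{rank}(Y)\le2\eta^2\tr P^{-1}\le Cj$, so this factor is at least $d^{-d/20}$ for small $\epsilon$. In case (C), $A_0\succeq2\sqrt d\,\Pi$, so $Y$ has rank one and the factor is at least $e^{-Cd}$.

\emph{Step 5: verification of (G4).} By \eqref{jet}, $\norm{T[v]-S[v]}\le3\norm g\norm v\le18t^2\le\eta^2/100$. With \eqref{third}, this gives
\[
A^2+T[v]\succeq A^2+Y-P/50 .
\]
Let $u\in\R^\alpha$ and $u'=R^{-1}u$. Since $Au'=R^{-\top}Au$, the norms of $u'$ and $Au'$ lie between $4/5$ and $4/3$ times those of $u$ and $Au$. In cases (A) and (C), $A^2+Y\succeq P/2$. In case (B), property (c) gives $\norm{Au}\ge1.9\eta\norm u$. Hence $\norm{Au'}\ge\eta\norm{u'}$, and so $\norm{Au'}^2\ge u'^\top Pu'/2$. In every case,
\[
u^\top Qu\ge0.48\,u'^\top Pu'\ge u^\top Pu/4 .
\]
Fischer's inequality and (b) give $\det P_{\alpha\alpha}\ge\det P/\norm P^K\ge e^{-Cd}d^k$. This proves (G4).

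\emph{Step 6: integration.} The law of $(g,A,T)$ does not depend on $z$, and the only remaining condition is the third block of (G1). Given $g$ with $\tau\norm g\le\sigma$, the points $z$ with $\norm{z-\bar z}\le1/4$ that satisfy it contain the product of a cube of side $2\delta$ in $\R^\beta$ and a ball of radius $1/8$ in $\R^\alpha$. By Fubini's theorem,
\[
\E\vol\mathcal G_{\bar z}\ge e^{-Cd}d^{-d/20}\Big(\frac t{\sqrt d}\Big)^d\Big(\frac\delta t\Big)^k\delta^d\,\delta^Kd^{-k/2}
=e^{-Cd}d^{-d/20}\,\delta^{2d}d^{-k}\Big(\frac t{\sqrt d}\Big)^K .
\]
The last factor is $1$ if $K=0$. In case (B) it equals $(c_0(\epsilon K/d)^{3/2})^K\ge e^{-Cd}$.
\end{proof}

Let $\varphi_{\bar z}$ be the Taylor polynomial of $\varphi$ of degree $L$ at $\bar z$. Let $E_{\bar z}$ be the event that there are admissible data with $\norm{z-\bar z}\le1/4$ whose $g,A,T$ are within $e^{-L}$ of the derivatives of $\varphi_{\bar z}$ at $z$. This is a semialgebraic condition on the Taylor coefficients. By stationarity, its probability $p$ is the same for all centers.

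Let $\Omega$ be the event that $\sup_{Z_2}\norm{\nabla^l\varphi}\le d\sqrt{2^l\,l!}$ for $1\le l\le L+1$. By Lemma \ref{lem:field}(ii), $\PP(\Omega^c)\le e^{-d^2/9}$. On $\Omega$, within distance $1/4$ of any center, the first three derivatives of $\varphi-\varphi_{\bar z}$ have norm at most
\[
d\sqrt{2^{L+1}(L+1)!}\,/(L-2)!\le e^{-L}.
\]

\begin{lemma}\label{lem:local}
We have $p\ge d^{-d/15}$. On $E_{\bar z}\cap\Omega$, the function $r_0$ has a strict local minimizer $z$ with
\[
\norm{z-\bar z}\le1/3,\qquad \norm{q_\alpha(z)}_\infty<0.9,\qquad \norm{F_0(z)}\ge\tau t/3 .
\]
In cases (A) and (B), $A_{\alpha\alpha}(z)$ has at least $d/5$ eigenvalues of each sign.
\end{lemma}

\begin{proof}
Let $\tilde\Phi$ be the map $\Phi$ formed with $\varphi_{\bar z}$ in place of $\varphi$. It is a polynomial map of $\R^{2d}$ of degree at most $L$. On $\Omega$, at points of $\mathcal G_{\bar z}$, the maps $\tilde\Phi,\Phi$ and their Jacobians differ by at most $d^Ce^{-L}$. By Lemma \ref{lem:system}(i) and (G4), $\norm{(\nabla\Phi)^{-1}}\le d^C$ there. Therefore $\norm{\tilde\Phi}_\infty\le2\delta$ and $|\det\nabla\tilde\Phi|\ge e^{-Cd}d^k$ on $\mathcal G_{\bar z}$.

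By B\'ezout's theorem, each value of $\tilde\Phi$ has at most $L^{2d}$ nondegenerate preimages. The area formula gives
\[
\vol\mathcal G_{\bar z}\le e^{Cd}L^{2d}\delta^{2d}d^{-k}\qquad\text{on }\Omega .
\]
On $\Omega\setminus E_{\bar z}$, the set $\mathcal G_{\bar z}$ is empty. Its volume never exceeds $e^{Cd}$, so $\Omega^c$ contributes at most $e^{-d^2/10}$ to its expectation. This is negligible beside the bound of Lemma \ref{lem:vol}, which is $e^{-O(d\log^2d)}$. Hence $p\ge e^{-Cd}L^{-2d}d^{-d/20}\ge d^{-d/15}$.

On $E_{\bar z}\cap\Omega$, there are admissible data within $2e^{-L}$ of the true derivatives. At the corresponding $(z,v)$, the true map satisfies $\norm\Phi_\infty\le2\delta$ and $\norm{(\nabla\Phi)^{-1}}\le d^C$, and $\nabla\Phi$ is $d^C$-Lipschitz within distance $1/4$. The Newton--Kantorovich theorem gives an exact zero of $\Phi$ within distance $d^C\delta$. The signs in (G2) and (G3) and the positivity of $Q$ have polynomial margins, so they persist at this zero. There we also have $\norm v\ge2t/3$ and $\norm{q_\alpha}_\infty\le\frac12+\frac13+\tau\norm g<0.9$. Lemma \ref{lem:system}(ii) applies.
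\end{proof}

\begin{lemma}\label{lem:corr}
If two centers satisfy $\norm{\bar z-\bar z'}\ge L$, then $\PP(E_{\bar z}\cap E_{\bar z'})\le(1+d^{-9})p^2$.
\end{lemma}

\begin{proof}
Let $\Delta=\norm{\bar z-\bar z'}$. Take linear functionals of unit variance of the Taylor coefficients at $\bar z$ and at $\bar z'$. Their covariance has the form $\E\big[\phi_1(\omega)\overline{\phi_2(\omega)}e^{\mathrm i\inp{\omega,\bar z-\bar z'}}\big]$, where $\omega\sim N(0,I)$ and $\phi_1,\phi_2$ are polynomials of degree at most $L$ and unit $L^2$ norm.

By hypercontractivity, $\norm{\phi_i}_{L^4}\le3^{L/2}$. The Hermite projection of the exponential onto degrees at most $2L$ has squared norm
\[
e^{-\Delta^2}\sum_{l\le2L}\Delta^{2l}/l!\le4^Le^{-\Delta^2/2}.
\]
So all these covariances are at most $\rho:=6^Le^{-L^2/4}$.

Nelson's hypercontractivity theorem \cite[Chapter 5]{Jan} implies the following. If all correlations between linear functionals of two jointly Gaussian vectors are at most $\rho$, then events $E,E'$ determined by these vectors satisfy $\PP(E\cap E')\le(\PP(E)\PP(E'))^{1/(1+\rho)}$. Here the right side is at most $p^2e^{2\rho\log(1/p)}\le(1+d^{-9})p^2$.
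\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
By a volume comparison, a maximal $L$-separated set of centers has at least $(\sqrt k/(5L))^k\ge d^{d/5}$ points. By Lemma \ref{lem:local}, the expected number of them at which $E_{\bar z}$ occurs is at least $d^{2d/15}$. By Lemma \ref{lem:corr} and Chebyshev's inequality, this number is at least $d^{d/10}$, except with probability $5d^{-9}$. With probability at least $1-d^{-7}$, this holds in all three cases and for all $K$, and $\Omega$ occurs.

Lemma \ref{lem:local} then provides, in each case and for each $K$, at least $d^{d/10}$ distinct strict local minimizers of $r_0$. Their residuals are at least $\tau t/3=\frac13c_0\sigma(j/d)^{3/2}$.

These points are finite in number, and $r_\mu\to r_0$ locally uniformly as $\mu\downarrow0$. So for all small $\mu$, each has a local minimizer $z$ of $r_\mu$ in any prescribed neighborhood. If the neighborhoods are small enough, then $\norm{F_\mu(z)}\ge\tau t/4$ and $\alpha(z)\supseteq\alpha$, whence $|\beta(z)|\le K$. In cases (A) and (B), eigenvalue interlacing shows that $z$ is balanced. In case (C), $z$ lies in $Z$ and all its components are free.
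\end{proof}

\begin{thebibliography}{99}

\bibitem{APSSS} M. Aizenman, R. Peled, J. Schenker, M. Shamis and S. Sodin. Matrix regularizing effects of Gaussian perturbations. \emph{Commun. Contemp. Math.} 19, 2017. arXiv:1509.01799.

\bibitem{AGZ} G. W. Anderson, A. Guionnet and O. Zeitouni. \emph{An Introduction to Random Matrices}. Cambridge University Press, 2010.

\bibitem{BG} G. Ben Arous and A. Guionnet. Large deviations for Wigner's law and Voiculescu's non-commutative entropy. \emph{Probab. Theory Related Fields} 108, 1997.

\bibitem{BC} M. Bernasconi and M. Castiglioni. The complexity of min-max optimization with product constraints. arXiv:2602.04665, 2026.

\bibitem{BCCH} M. Bernasconi, M. Castiglioni, A. Celli and A. Hollender. Min-max optimization requires exponentially many queries. arXiv:2605.13806, 2026.

\bibitem{DYZ} M. Dong, Y. Yao and J. Zhang. Obtaining game-stationary points for smooth nonconvex-nonconcave minimax problems via first-order methods. arXiv:2609.32970, 2026.

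\bibitem{DW} J. P. K. Doye and D. J. Wales. Saddle points and dynamics of Lennard-Jones clusters, solids, and supercooled liquids. \emph{J. Chem. Phys.} 116, 2002.

\bibitem{FP} F. Facchinei and J.-S. Pang. \emph{Finite-Dimensional Variational Inequalities and Complementarity Problems}. Springer, 2003.

\bibitem{Frye} C. G. Frye, J. Simon, N. S. Wadia, A. Ligeralde, M. R. DeWeese and K. E. Bouchard. Critical point-finding methods reveal gradient-flat regions of deep network losses. arXiv:2003.10397, 2020.

\bibitem{Fyo} Y. V. Fyodorov. Complexity of random energy landscapes, glass transition, and absolute value of the spectral determinant of random matrices. \emph{Phys. Rev. Lett.} 92, 2004.

\bibitem{GAN} I. Goodfellow et al. Generative adversarial nets. In \emph{NeurIPS}, 2014.

\bibitem{Jan} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

\bibitem{JNJ} C. Jin, P. Netrapalli and M. I. Jordan. What is local optimality in nonconvex-nonconcave minimax optimization? In \emph{ICML}, 2020.

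\bibitem{KD} J. Kent-Dobias. Stationary point complexity via minimal supersymmetry breaking. arXiv:2606.28298, 2026.

\bibitem{Madry} A. Madry, A. Makelov, L. Schmidt, D. Tsipras and A. Vladu. Towards deep learning models resistant to adversarial attacks. In \emph{ICLR}, 2018.

\bibitem{MM} M. Ma\"ida and \'E. Maurel-Segala. Free transport-entropy inequalities for non-convex potentials and application to concentration for random matrices. \emph{Probab. Theory Related Fields} 159, 2014.

\bibitem{MS} A. Montanari and E. Subag. On Smale's 17th problem over the reals. arXiv:2405.01735, 2024.

\bibitem{QJC} Z. Qiu, J. Jiang and X. Chen. A quasi-Newton subspace trust region algorithm for nonmonotone variational inequalities in adversarial learning over box constraints. arXiv:2302.05935, 2023.

\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

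\end{thebibliography}

\end{document}
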